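\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}
\setlength{\parindent}{0in}
\parskip 7.2pt

\title[The two-subspace Kaczmarz method]{A Short Proof of the Convergence Rate of the Two-subspace Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-subspace Kaczmarz method solves an overdetermined linear system by enforcing two randomly chosen equations at a time. Needell and Ward proved that it converges exponentially in expectation, at a rate which reflects the coherence of the rows. We give a short proof of their theorem, with the same constant and for real or complex systems of every size. The proof applies one scalar identity to the $2\times 2$ Gram matrix of the chosen rows and then averages. The coherence term of the theorem is the remainder in this identity. No comparison with the one-row method is needed.
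\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\mtx{A}\in\mathbb{C}^{m\times n}$ have rank $n<m$, and suppose that the system
$$
\mtx{A}\vct{x}=\vct{b}
$$
has a solution $\vct{x}$. We write $\vct{a}_1^*,\ldots,\vct{a}_m^*$ for the rows of $\mtx{A}$ and $\ip{\vct{z}}{\vct{a}}=\vct{a}^*\vct{z}$, so that the $j$th equation reads $\ip{\vct{x}}{\vct{a}_j}=b_j$. The matrix is always taken to be \emph{standardized}, that is, $\|\vct{a}_j\|_2=1$ for all $j$. Its scaled condition number is $R=\|\mtx{A}\|_F^2\|\mtx{A}^{-1}\|^2$, where $\|\mtx{A}^{-1}\|$ is the reciprocal of the smallest singular value. Since $\|\mtx{A}\|_F^2=m$, the definition gives
\begin{equation}\label{eq:R}
\frac1m\sum_{j=1}^m|\ip{\vct{z}}{\vct{a}_j}|^2\geq\frac{\|\vct{z}\|_2^2}{R}\qquad\text{for all }\vct{z}\in\mathbb{C}^n.
\end{equation}
The left side is at most $\|\vct{z}\|_2^2$, so $R\geq1$.

The method of Kaczmarz~\cite{K37} approaches $\vct{x}$ by projecting an estimate onto the hyperplane of one equation after another. Strohmer and Vershynin~\cite{SV09} showed that when the equation is drawn uniformly at random, each projection multiplies the expected squared error by at most $1-1/R$.

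\subsection{Coherent systems}

Successive projections onto nearly parallel hyperplanes make little progress. The extent to which this happens is measured by the coherence parameters
\begin{equation}\label{eq:coh}
\delta=\min_{r\neq s}|\ip{\vct{a}_r}{\vct{a}_s}|\qquad\text{and}\qquad\Delta=\max_{r\neq s}|\ip{\vct{a}_r}{\vct{a}_s}|.
\end{equation}
For such systems Needell and Ward~\cite{NW12,NW13} proposed the \emph{two-subspace Kaczmarz method}. It starts from any $\vct{x}_0$, and its $k$th iteration is as follows.
\begin{itemize}
\item Draw a pair $(r,s)$ of distinct indices uniformly and independently of the past, and put $\mu=\ip{\vct{a}_r}{\vct{a}_s}$.
\item Put $\vct{y}=\vct{x}_{k-1}+(b_s-\ip{\vct{x}_{k-1}}{\vct{a}_s})\vct{a}_s$.
\item Put $\vct{v}=(\vct{a}_r-\mu\vct{a}_s)/\sqrt{1-|\mu|^2}$ and $\beta=(b_r-\bar\mu b_s)/\sqrt{1-|\mu|^2}$.
\item Put $\vct{x}_k=\vct{y}+(\beta-\ip{\vct{y}}{\vct{v}})\vct{v}$.
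\end{itemize}
If $|\mu|=1$, the two equations are equivalent and we set $\vct{x}_k=\vct{y}$. Otherwise $\vct{a}_s$ and $\vct{v}$ are orthonormal and $\beta=\ip{\vct{x}}{\vct{v}}$. In both cases
\begin{equation}\label{eq:step}
\vct{x}-\vct{x}_k=(\mtx{I}-\mtx{P}_{r,s})(\vct{x}-\vct{x}_{k-1}),
\end{equation}
where $\mtx{P}_{r,s}$ is the orthogonal projection onto the span of $\vct{a}_r$ and $\vct{a}_s$. This is all that we use about the method. Our purpose is to give a short proof of the following result.

\begin{theorem}[{Needell and Ward~\cite[Theorem 1.1]{NW12}}]\label{thm:main}
Suppose $\mtx{A}\vct{x}=\vct{b}$, where $\mtx{A}$ is a standardized $m\times n$ matrix of rank $n<m$. The iterates of the two-subspace Kaczmarz method satisfy
$$
\E\|\vct{x}-\vct{x}_k\|_2^2\leq\left(\left(1-\frac1R\right)^2-\frac DR\right)^k\|\vct{x}-\vct{x}_0\|_2^2,
$$
where $D=\min\Big\{\frac{\delta^2(1-\delta)}{1+\delta},\frac{\Delta^2(1-\Delta)}{1+\Delta}\Big\}$ and $\delta,\Delta$ are given by~\eqref{eq:coh}.
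\end{theorem}

\begin{remarks}
{\bfseries 1.} The original proof runs two steps of the one-row method alongside each iteration. It computes the difference of the two errors in the basis $\vct{a}_s,\vct{v}$, converts back to the rows, bounds the sum over the two orders of each pair, and then invokes the theorem of~\cite{SV09}. We replace these steps by the identity~\eqref{eq:id} and the inequality~\eqref{eq:R}.

{\bfseries 2.} He, Wang and Dong~\cite[Theorem 3.1]{HWD23} found an argument simpler than the original one, which yields the different factor
\begin{equation}\label{eq:HWD}
\left(1-\frac1R\right)\left(1-\frac{m}{(m-1)(1-\delta^2)R}\right).
\end{equation}
By a further optimization in $\delta$ they show that this implies Theorem~\ref{thm:main} when $m$ is at most about $9n^3$~\cite[Theorem 3.2]{HWD23}. Some restriction is necessary, as we show in Section~\ref{sec:example}. Wu~\cite{W22} extends the method to general matrices and reports a sharper bound; we know that work only through its abstract and the account in~\cite{LXZ25}.

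{\bfseries 3.} Expressing a block projection through its Gram matrix is standard~\cite{NT14,GR15}. Needell and Tropp~\cite{NT14} bound the inverse of this matrix from below by a constant, where we use a quadratic polynomial. In averaging, we deal with the condition $r\neq s$ as in~\cite[(26)]{HWD23}, by noting that the omitted terms vanish.
\end{remarks}

\subsection{Organization}
Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:mods} shows what two variations of the argument give. Section~\ref{sec:example} compares the theorem with~\eqref{eq:HWD} on an explicit matrix, and Section~\ref{sec:discuss} closes with a brief discussion.

\section{Main Results}\label{sec:proof}

We begin with an inequality for real numbers. It is the only place where the coherence parameters are used.

\begin{lemma}\label{lem:scalar}
If $t>-1$ and $\delta\leq|t|\leq\Delta$, then
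$$
\frac{2}{1+t}\geq1+D+(1-t)^2.
$$
\end{lemma}

\begin{proof}
Clearing the denominator verifies that
\begin{equation}\label{eq:id}
\frac{2}{1+t}=1+(1-t)^2+f(t),\qquad\text{where}\quad f(t)=\frac{t^2(1-t)}{1+t}.
\end{equation}
Since $f'(t)=2t(1-t-t^2)/(1+t)^2$, the function $f$ first increases and then decreases on $[0,1]$. Hence $f(t)\geq f(|t|)\geq\min\{f(\delta),f(\Delta)\}=D$.
\end{proof}

Applied to the Gram matrix of the two chosen rows, this bounds the progress of one iteration.

\begin{lemma}\label{lem:step}
For every unit vector $\vct{e}\in\mathbb{C}^n$,
$$
\E\|\mtx{P}_{r,s}\vct{e}\|_2^2\geq\frac1R\left(2+D-\frac1R\right).
$$
\end{lemma}

\begin{proof}
Let $\mtx{B}$ be the matrix with rows $\vct{a}_r^*$ and $\vct{a}_s^*$, and put
$$
\vct{u}=\mtx{B}\vct{e}=\begin{pmatrix}\ip{\vct{e}}{\vct{a}_r}\\ \ip{\vct{e}}{\vct{a}_s}\end{pmatrix},\qquad
\mtx{M}=\mtx{B}\mtx{B}^*-\mtx{I}=\begin{pmatrix}0&\ip{\vct{a}_s}{\vct{a}_r}\\ \ip{\vct{a}_r}{\vct{a}_s}&0\end{pmatrix}.
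$$
The Hermitian matrix $\mtx{M}$ has eigenvalues $\pm|\ip{\vct{a}_r}{\vct{a}_s}|$. If the rows are not parallel, then $\|\mtx{P}_{r,s}\vct{e}\|_2^2=\vct{u}^*(\mtx{I}+\mtx{M})^{-1}\vct{u}$, and Lemma~\ref{lem:scalar} at these two eigenvalues gives
\begin{equation}\label{eq:pair}
2\|\mtx{P}_{r,s}\vct{e}\|_2^2\geq(1+D)\|\vct{u}\|_2^2+\|\vct{u}-\mtx{M}\vct{u}\|_2^2.
\end{equation}
If they are parallel, then $D=0$ and $\mtx{M}\vct{u}=\vct{u}$, so both sides equal $\|\vct{u}\|_2^2$.

It remains to average~\eqref{eq:pair}. Set $q=\frac1m\sum_j|\ip{\vct{e}}{\vct{a}_j}|^2$, so that $\E\|\vct{u}\|_2^2=2q$. With $\vct{z}_j=\vct{e}-\ip{\vct{e}}{\vct{a}_j}\vct{a}_j$, the entries of $\vct{u}-\mtx{M}\vct{u}$ are $\ip{\vct{z}_s}{\vct{a}_r}$ and $\ip{\vct{z}_r}{\vct{a}_s}$. These expressions vanish for $r=s$, so we may sum over all pairs, and~\eqref{eq:R} yields
$$
\frac12\E\|\vct{u}-\mtx{M}\vct{u}\|_2^2=\frac{1}{m(m-1)}\sum_{s=1}^m\sum_{r=1}^m|\ip{\vct{z}_s}{\vct{a}_r}|^2\geq\frac{1}{mR}\sum_{s=1}^m\|\vct{z}_s\|_2^2=\frac{1-q}{R}.
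$$
Therefore
$$
\E\|\mtx{P}_{r,s}\vct{e}\|_2^2\geq\frac1R+\left(1+D-\frac1R\right)q.
$$
The coefficient of $q$ is non-negative, and $q\geq1/R$ by~\eqref{eq:R}.
\end{proof}

By~\eqref{eq:step}, the Pythagorean theorem and Lemma~\ref{lem:step},
$$
\E\big[\|\vct{x}-\vct{x}_k\|_2^2\,\big|\,\vct{x}_{k-1}\big]\leq\left(\left(1-\frac1R\right)^2-\frac DR\right)\|\vct{x}-\vct{x}_{k-1}\|_2^2 .
$$
Theorem~\ref{thm:main} follows by induction on $k$.

\section{Further improvements}\label{sec:mods}

Other polynomials lying below $1/(1+t)$ lead to other rates. A linear one gives a bound which does not involve $\Delta$, and which is smaller than~\eqref{eq:HWD} whenever $\delta^2\geq1/R$. The sum over pairs evaluated in its proof is known from the analysis of volume sampling; see~\cite[Lemma 2.2]{XXZ25} and~\cite[(3.10)]{LXZ25}.

\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, with $n\geq2$,
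$$
\E\|\vct{x}-\vct{x}_k\|_2^2\leq\left(1-\frac{2m\,(1-1/R)}{(m-1)(1-\delta^2)R}\right)^k\|\vct{x}-\vct{x}_0\|_2^2.
$$
\end{theorem}

\begin{proof}
Since $\mtx{A}$ has rank at least two, $\delta<1$. Keep the notation of Lemma~\ref{lem:step}, and use $(1-\delta^2)/(1+t)\geq1-t$ in place of Lemma~\ref{lem:scalar}. This gives
$$
(1-\delta^2)\|\mtx{P}_{r,s}\vct{e}\|_2^2\geq\vct{u}^*(\vct{u}-\mtx{M}\vct{u})=\big\|\ip{\vct{e}}{\vct{a}_r}\vct{a}_r-\ip{\vct{e}}{\vct{a}_s}\vct{a}_s\big\|_2^2,
$$
where the right side is zero for parallel rows and for $r=s$. Its sum over all $r,s$ is $2m^2\,\vct{e}^*(\mtx{S}-\mtx{S}^2)\vct{e}$, with $\mtx{S}=\mtx{A}^*\mtx{A}/m$. The $n\geq2$ eigenvalues of $\mtx{S}$ are at least $1/R$ and add up to one, so they lie in $[1/R,1-1/R]$. The sum is thus at least $2m^2(1-1/R)/R$. Divide by $m(m-1)(1-\delta^2)$ and iterate as before.
\end{proof}

\begin{remark}
Suppose that $\mtx{A}$ is real and that every correlation $\mu=\ip{\vct{a}_r}{\vct{a}_s}$ with $r\neq s$ lies in $[0,1)$. On the eigenvector $(1,-1)$ of $\mtx{M}$, the remainder in~\eqref{eq:id} is $f(-\mu)=f(\mu)+4\mu^3/(1-\mu^2)$. Keeping the second term adds $\frac{4\mu^3}{1+\mu}|\ip{\vct{e}}{\vct{\omega}_{r,s}}|^2$ to the right side of~\eqref{eq:pair}, where $\vct{\omega}_{r,s}=(\vct{a}_r-\vct{a}_s)/\|\vct{a}_r-\vct{a}_s\|_2$. The factor in Theorem~\ref{thm:main} then drops by $E/Q$, where $E=2\delta^3/(1+\delta)$ and $Q$ is the scaled condition number of the matrix with rows $\vct{\omega}_{r,s}^*$. This refinement is stated in~\cite[Section 4]{NW12} with $E=4\delta^3$. We do not claim that constant: its derivation uses $2(1-\mu^2)$ for $\|\vct{a}_r-\vct{a}_s\|_2^2=2(1-\mu)$ and counts each pair twice.
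\end{remark}

\section{A Numerical Example}\label{sec:example}

We check that Theorem~\ref{thm:main} cannot be obtained from~\eqref{eq:HWD} by comparing constants. The factor~\eqref{eq:HWD} equals $(1-1/R)^2-D'/R$, where
$$
D'=\left(1-\frac1R\right)\frac{\delta^2+1/(m-1)}{1-\delta^2}.
$$
Take $n=20$, and let the rows of $\mtx{A}$ be the $m=2^{19}$ unit vectors $\frac19(\pm2,\ldots,\pm2,\sqrt5)$. Then $\mtx{A}^*\mtx{A}/m=\frac1{81}\operatorname{diag}(4,\ldots,4,5)$, so $R=81/4$. The correlations of distinct rows are the numbers $(4j+5)/81$ with $j$ odd and $-19\leq j\leq17$. Hence $\delta=1/81$, $\Delta=73/81$ and $D=f(\delta)$, and
$$
\frac{D'}{D}=\frac{6237}{6400}\left(1+\frac{6561}{524287}\right)<0.99.
$$
For this matrix~\eqref{eq:HWD} is therefore weaker than Theorem~\ref{thm:main}, although only slightly.

\section{Discussion}\label{sec:discuss}

The identity~\eqref{eq:id} accounts for the rate term by term. Theorem~\ref{thm:main} says that an iteration removes on average at least the fraction
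$$
\frac1R+\frac1R\left(1-\frac1R\right)+\frac DR
$$
of the squared error, and the three summands come from $1$, $(1-t)^2$ and $f(t)$ respectively. The inequality~\eqref{eq:pair} can also be extracted from the calculations of Needell and Ward. What is new here is that it follows directly from a scalar identity, so that the auxiliary iterates, the changes of basis and the separate estimate of their difference term are no longer needed.

The identity also explains why $\Delta$ appears in the theorem. The parabola $1+(1-t)^2$ meets the curve $2/(1+t)$ at $t=0$ and again at $t=1$. It can be raised by a positive constant only when the correlations stay away from both points. The line used in Theorem~\ref{thm:linear} meets the curve only at $t=\pm\delta$, and so that bound is free of $\Delta$.

\end{document}
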